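# One Hop per Loop Is Nearly Optimal: Lower Bounds for Shortest Paths in Looped Transformers and Graph Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Looped Transformers of constant feature dimension can run breadth-first search and Dijkstra's algorithm on hypergraphs, but the known constructions advance one step at a time. We prove that global attention cannot do much better. For every $\delta>0$ there is $c>0$ such that a model with $K$ tokens of at most $K^c$ bits each needs $\Omega(k^{1-\delta})$ layers to decide whether two vertices are within distance $k$, for every $k\le K^c$. A two-layer block with five features does it in $k$ loops. The lower bound is unconditional and allows arbitrary attention mechanisms and MLPs.

The proof is a round lower bound in communication complexity, which also applies to graph streams. With $n^{1+c}$ bits of memory, testing distance $k$ takes $\Omega(k^{1-\delta})$ passes, and $(1+\varepsilon)$-approximating a distance takes $\Omega(\varepsilon^{-1+\delta})$ passes, for $k$ and $1/\varepsilon$ up to $n^c$. Both bounds match known algorithms up to $\delta$ in the exponent. Earlier matching bounds stopped at $k,1/\varepsilon=O(\log n/\log\log n)$.

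## 1 Introduction

Neural algorithmic reasoning [VB21] asks whether neural networks can carry out classical algorithms. For looped Transformers, which apply one block of layers repeatedly, the answer is often yes. They can emulate a programmable computer [GRS+23]. With heads that multiply by the adjacency matrix, they run breadth-first search (BFS) and Dijkstra's algorithm in constant feature dimension [BF24]. Huang, Liang, Shi, Song and Zhuang [HLS+25] carried these simulations over to hypergraphs.

These constructions imitate a sequential algorithm, so the number of loops grows at least linearly with the length of the path. One might expect more from a Transformer. A message-passing network is slow because information travels only along edges. Attention has no such restriction, and it can follow a chain of $k$ pointers in $O(\log k)$ layers [SHT24].

A similar speedup for shortest paths is hard to rule out. Two parties who share the edges of an $n$-vertex graph can run BFS with $O(n\log n)$ bits in total, so counting bits is not enough. One must bound the number of *rounds* while allowing more than $n$ bits in each. The same obstacle appears in graph streaming. There, Guruswami and Onak [GO16] showed that BFS is optimal for distances $k=O(\log n/\log\log n)$, but their bound stops growing beyond that range. This leaves the following question.

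> *Can global attention reach distance $k$ in substantially fewer than $k$ loops?*

**Our Contribution.** We show that it cannot, even when the width and the distance are polynomially large.

- On hypergraphs, $k$ loops suffice for distance $k$, and $\Omega(k^{1-\delta})$ layers are necessary for every $\delta>0$ (Theorem 4.1).
- Two parties need $\Omega(k^{1-\delta})$ rounds for $k$-step reachability unless they exchange polynomially more than $n$ bits (Theorem 4.2).
- The linear dependence of known streaming algorithms on $k$ and on $1/\varepsilon$ has the optimal exponent (Theorem 4.3).

**Roadmap.** Section 2 reviews earlier work, and Section 3 defines the models. Section 4 states the results. Section 5 describes the operations that build the hard instances, and Section 6 gives the simulations linking the models. Section 7 concludes. All proofs are in the appendix.

## 2 Related Work

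### 2.1 Transformers and Graph Algorithms

When every edge has its own token and enough scratch tokens are supplied, logarithmic depth suffices for connectivity and reachability [SFH+24, MS25]. The multi-layer lower bounds of [SHT24, SFH+24] rely on a conjecture about parallel computation. Unconditional bounds are known for causal decoders of depth up to roughly $\log\log n$ [CPW24] and for message-passing networks [Lou20]. For one token per vertex, Yehudai et al. [YSB+25] prove a depth–width tradeoff for detecting 2-cycles. Their argument counts total communication, so it does not apply to distances.

### 2.2 Shortest Paths in Streams

Feigenbaum et al. [FKM+05] proved pass lower bounds for computing BFS layers. The result closest to ours is [GO16]: testing distance $2p+2$ in $p$ passes takes $n^{1+\Omega(1/p)}/p^{O(1)}$ space. That space exponent tends to $1$ as the distance grows, whereas ours does not depend on the distance. Nearly quadratic space bounds hold for two passes [AR20] and for $o(\sqrt{\log n})$ passes [CKP+21].

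Exact shortest paths can be found in $n^{1/3+o(1)}$ semi-streaming passes [HLMT26]. For $(1+\varepsilon)$-approximation in undirected graphs, Assadi, Hoppenworth and Sundaresan [AHS25] use $O(\gamma^2/\varepsilon)$ passes and $O(\varepsilon^{-1}\gamma n^{1+1/\gamma}\log n)$ words, for any integer $\gamma\ge1$. They also prove that every constant approximation needs $\Omega(\log n/\log\log n)$ semi-streaming passes.

### 2.3 Techniques We Build On

Overlaying many instances and hiding which ones matter goes back to Ruzsa–Szemerédi graphs [RS78] and their use in streaming [GKK12]. Hiding that choice behind further hard instances appears in [AR20, CKP+21]. Using convexity to keep overlaid paths from interfering follows Behrend [Beh46] and Hesse [Hes03]. Our unbalanced recursion is analogous to Bennett's time–space tradeoff for reversible computation [Ben89]. The only external theorem in our proof is the lifting theorem of [CFK+21].

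## 3 Preliminaries

Section 3.1 fixes notation. Sections 3.2 and 3.3 define the problem and the architecture, and Section 3.4 defines the two auxiliary models.

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. Logarithms are to base $2$. For a bit string $z$ with $z_\nu=0$, we write $z+e_\nu$ for the string with that bit set to $1$. Unless stated otherwise, a randomized procedure must be correct with probability at least $2/3$ on every input.

### 3.2 Hypergraph

**Definition 3.1 ($k$-hop problem).** A hypergraph with $n_v$ vertices and $n_e$ hyperedges of unit weight has incidence matrix $A\in\{0,1\}^{n_v\times n_e}$. Let $K=\max\{n_v,n_e\}+1$. Let $\widetilde A$ be $A$ padded with zeros so that its rows and columns are indexed by $0,\dots,K-1$. The distance between two vertices is the least number of hyperedges on a path joining them. The *$k$-hop problem* asks whether two given vertices $s,t$ have distance at most $k$.

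### 3.3 Looped Transformers

**Definition 3.2 (Looped Transformer, [BF24, HLS+25]).** The state is a matrix $X\in\mathbb R^{K\times d}$ with one row per token. A head computes
$$M\,\sigma(XW_QW_K^\top X^\top)XW_V,\qquad M\in\{I,\widetilde A,\widetilde A^\top\},$$
where $\sigma$ is the row-wise hardmax. A layer adds its heads to $X$ and then applies a residual ReLU MLP to each row. A fixed block of layers is repeated. The model has *precision $p$* if each entry of $X$ between layers is described by $p$ bits.

Our lower bound holds in a more permissive model.

**Definition 3.3 (Broadcast model).** A broadcast model of *bandwidth* $S$ and *depth* $\Lambda$ has $K$ tokens, whose initial states do not depend on the entries of $\widetilde A$. In each of $\Lambda$ layers, token $u$ receives a new $S$-bit state. This state is an arbitrary function of:

- row $u$ and column $u$ of $\widetilde A$;
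- all states of all tokens in earlier layers;
- a shared random string.

The output is any function of the states and the random string. The functions may vary with $u$, the layer, and $n_v,n_e,k,s,t$.

**Remark 3.4.** Row $u$ of a head depends only on $X$ and on row $u$ of $M$. A looped Transformer is therefore a broadcast model with $S=dp$. Its depth is the block length times the worst-case number of loops.

### 3.4 Protocols and Queries

**Definition 3.5 (Layered reachability).** A *frame with $k$ steps* is a set of nodes partitioned into layers $0,\dots,k$, with a source $s$ in layer $0$ and a sink $t$ in layer $k$. Each layer is owned by Alice or by Bob. An instance is a set of arcs, each going from one layer to the next. Each player sees all arcs that touch his or her layers. They must decide whether there is a directed path from $s$ to $t$.

An *$r$-round protocol* uses public coins and at most $r$ messages, and its answer is determined by the messages and the coins. An *$r$-round query algorithm* reads a bit string in $r$ batches $Q_1,\dots,Q_r$ of positions. Each batch may depend on the answers to earlier batches.

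## 4 Main Results

Sections 4.1–4.3 state the bounds on loops, rounds and passes, and Section 4.4 discusses their scope. Throughout, $\delta\in(0,1)$ is arbitrary, and $c>0$ and the hidden constants depend only on $\delta$.

### 4.1 Loops

**Theorem 4.1 (Loops, informal version of Theorem D.2).** Let $k\le K^c$. Every broadcast model of bandwidth at most $K^c$ for the $k$-hop problem has depth $\Omega(k^{1-\delta})$. A looped Transformer with two layers and feature dimension $5$ solves the problem in $k$ loops.

The lower bound applies to any such model that outputs the distances found by Dijkstra's algorithm, whatever method it uses internally.

### 4.2 Rounds

**Theorem 4.2 (Rounds, informal version of Theorem D.1).** Let $k\le n^c$. Every protocol with at most $n^{1+c}$ bits for layered reachability on $n$ nodes and $k$ steps has $\Omega(k^{1-\delta})$ rounds.

BFS uses $O(k)$ rounds and $O(n\log n)$ bits.

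### 4.3 Passes

**Theorem 4.3 (Passes, informal version of Theorem D.3).** Consider streaming algorithms with $n^{1+c}$ bits of memory on undirected, unweighted graphs.

- For $k\le n^c$, deciding whether $\mathrm{dist}(s,t)\le k$ takes $\Omega(k^{1-\delta})$ passes.
- For $n^{-c}\le\varepsilon\le1$, approximating $\mathrm{dist}(s,t)$ within a factor $1+\varepsilon$ takes $\Omega(\varepsilon^{-1+\delta})$ passes.

BFS solves the first problem in $k$ passes. For $\varepsilon\ge n^{-c/3}$, the algorithm of [AHS25] with $\gamma=\lceil 3/c\rceil$ solves the second in $O(1/\varepsilon)$ passes within the same memory.

### 4.4 Further Discussion

Definition 3.3 covers softmax attention, attention masked by the incidence structure, and message passing with any aggregator. It also permits any number of scratch tokens that do not read $\widetilde A$ directly, since their contents are functions of the other states. It does not cover models with one token per incidence, or models given precomputed distances.

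Some restrictions on the parameters are necessary. With bandwidth $K$, one layer can publish all of $\widetilde A$. The algorithm of [HLMT26] shows that Theorem 4.3 cannot hold for all $k\le n$. Our $c$ is small and tends to zero with $\delta$. We determine the exponent of $k$, but not the worst-case exponent of $n$.

## 5 Key Operations

We now describe how the hard instances are assembled. Fix integers $m\ge1$ and $q\ge2$, and put $\Theta=[q]^m$ and $D=q^m$.

**Selection.** We start from a recursive promise problem on bit strings.

**Definition 5.1 (Selection problem).** Strings of *type* $(j,i)$, for integers $j,i\ge0$, are defined as follows.

- A string of type $(0,i)$ is one bit. It is YES if the bit is $1$ and NO otherwise.
- For $j\ge1$, a string of type $(j,0)$ consists of blocks $M_a$ of type $(j-1,0)$, for $a\in\Theta$. It is YES if some block is YES, and NO if all blocks are NO.
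- For $j,i\ge1$, a string of type $(j,i)$ consists of *selectors* $L_\theta$ of type $(j-1,i-1)$ and *payloads* $M_{\theta,a}$ of type $(j-1,i)$, for $\theta,a\in\Theta$. It is YES if $L_\theta$ and $M_{\theta,a}$ are both YES for some $\theta,a$. It is NO if, for some $\theta^*$, every $L_\theta$ with $\theta\ne\theta^*$ is NO and every $M_{\theta^*,a}$ is NO.

By induction, no string is both YES and NO. The idea is that an algorithm must either find $\theta^*$ before it examines the payloads, or examine $D$ times too many of them. Lemma C.3 makes this precise.

**Boost.** Nodes will be lattice points $(\tau,x,h)\in\mathbb Z\times\mathbb Z^m\times\mathbb Z$. We call the coordinates time, position and height.

**Definition 5.2 (Boosts, slow vectors and climbs).** For $w\in\mathbb Z^m$, the *boost* by $w$ is the linear map
$$B_w(\tau,x,h)=\big(\tau,\ x+\tau w,\ h+2\langle w,x\rangle+\tau\|w\|^2\big).$$
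A vector $(\tau,x,h)$ is *$V$-slow* if $\tau>0$, $\|x\|\le V\tau$ and $|h|\le V^2\tau$. It is a *$V$-climb* if $\tau\ge0$ and $h\ge V\|x\|+V^2\tau$.

A large boost turns every slow vector into a climb (Lemma B.1). We will build graphs in which climbing never helps to reach the sink.

**Definition 5.3 (Network).** For positive integers $T,V$, let
$$\mathrm{Box}(T,V)=\{(\tau,x,h):0\le\tau\le T,\ \|x\|\le VT,\ |h|\le V^2T\}.$$
A *$(T,V)$-network* is a fixed frame together with arcs that depend on private inputs of Alice and Bob, subject to the following.

- The nodes lie in $\mathrm{Box}(T,V)$, with $s=(0,0,0)$ and $t=(T,0,0)$.
- The layers are the nonempty sets of nodes of equal time, in increasing order.
- For every arc $u\to v$, the displacement $v-u$ is $V$-slow.
- The arcs touching a layer depend only on the input of its owner.

On given inputs, the network is *open* if it has an $s$–$t$ path. A *relaxed walk* is a sequence of nodes in which each step is an arc or has a $V$-climb as its displacement. The network is *sealed* if no relaxed walk leads from $s$ to $t$.

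**Packing.** Networks placed side by side in position cannot be joined by a climb (Lemma B.2).

**Inner Product.** A single bit of the selection problem is represented by a small network that computes an inner product of the players' inputs (Lemma B.3).

**Overlay.** For each $\theta$, we pack the $D$ payloads $M_{\theta,a}$ and boost them by a multiple of $\theta$. All $D$ packs then occupy the same region. After undoing the boost for $\theta^*$, every arc of another pack is a climb, so it cannot unseal a payload. One copy of the selectors before this region and one copy after it enforce the choice of $\theta^*$ (Lemma B.4).

**Recursion.** All levels use the same $m+2$ coordinates. Each level multiplies our bound on the node count by $O_m(D^{1+2/m})$, although it can hold $D^2$ payloads. The selectors are traversed twice but need to be solved only once, which makes paths longer than the number of rounds they force. The parameter $i$ limits how often this doubling happens. Taking $i$ much smaller than $j$ reduces the loss to $k^\delta$ (Lemma B.5 and Theorem D.1).

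## 6 Simulation

Section 6.1 gives the upper bound. Sections 6.2 and 6.3 give the two reductions behind the lower bound.

### 6.1 Breadth-First Search

**Lemma 6.1 (Informal version of Lemma C.1).** One loop of a two-layer Transformer with five features performs one step of BFS on a hypergraph.

### 6.2 From Layers to Rounds

**Lemma 6.2 (Informal version of Lemma C.2).** A broadcast model for the $k$-hop problem gives a protocol for layered reachability with two rounds and $KS$ bits per layer.

### 6.3 From Rounds to Queries

The lifting theorem turns a protocol for our networks into a query algorithm for the selection problem with the same number of rounds. Such algorithms are expensive.

**Lemma 6.3 (Informal version of Lemma C.4).** Let $j=Ri$. Solving the selection problem of type $(j,i)$ in $(R/4)^i$ rounds takes $\Omega(6^{-j}D^{j+i})$ queries.

## 7 Conclusion

For distances and widths up to a small power of the input size, looped Transformers cannot improve on the exponent achieved by plain BFS. The same holds for streaming algorithms, including approximate ones. Two questions remain open: whether the factor $k^\delta$ can be removed, and how large $k$ must be before a polynomial speedup becomes possible.

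# Appendix

**Roadmap.** Appendix A states the lifting theorem. Appendices B, C and D prove the claims of Sections 5, 6 and 4, in that order. Appendix E is the impact statement.

## A Tools From Previous Work

Let $\mathrm{IP}_b$ be the inner product modulo $2$ of two $b$-bit strings. For $y,y'\in(\{0,1\}^b)^N$, let $\mathrm{IP}_b^N(y,y')\in\{0,1\}^N$ be the string of blockwise inner products. The discrepancy of $\mathrm{IP}_b$ is at most $2^{-b/2}$, so the round-preserving randomized lifting theorem applies to it.

**Lemma A.1 (Lifting, from Theorem 5.1 of [CFK+21]).** There is an absolute constant $c_0$ with the following property. Suppose that:

- $f$ is a partial Boolean function on $N\ge2$ bits, and $b\ge c_0\log N$;
- an $r$-round protocol with $C\le2bN$ bits computes $f\circ\mathrm{IP}_b^N$ with error at most $1/3$.

Then a randomized $r$-round query algorithm computes $f$ with error at most $1/3+2^{-\Omega(b)}$, using $O(C/b+1)$ queries. The hidden constants are absolute.

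## B Missing Proofs in Key Operations

Sections B.1–B.3 treat boosts, packing and inner products. Section B.4 proves the overlay lemma, and Section B.5 iterates it.

### B.1 Boost

**Lemma B.1 (Boost).** Let $u=(\tau,x,h)$ and $w,w'\in\mathbb Z^m$.

- **Part 1.** $B_wB_{w'}=B_{w+w'}$, and a sum of $V$-climbs is a $V$-climb.
- **Part 2.** If $u$ is $V$-slow, then $B_wu$ is $(V+\|w\|)$-slow.
- **Part 3.** If $u$ is $V$-slow and $\|w\|\ge4V$, then $B_wu$ is a $V$-climb.
- **Part 4.** If $u$ is a $V'$-climb and $V'\ge V+2\|w\|$, then $B_wu$ is a $V$-climb.

*Proof.* Part 1 follows by expansion and the triangle inequality. For the rest, write $B_wu=(\tau,x',h')$ and $\omega=\|w\|$.

If $u$ is $V$-slow, then
$$\|x'\|\le(V+\omega)\tau,\qquad |h'-\omega^2\tau|\le(V^2+2V\omega)\tau.$$
This gives Part 2. It also gives
$$h'-V\|x'\|-V^2\tau\ge(\omega^2-3V\omega-3V^2)\tau,$$
which is nonnegative for $\omega\ge4V$. This is Part 3.

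Under the hypotheses of Part 4,
$$h'-V\|x'\|-V^2\tau\ge(V'-2\omega-V)\|x\|+(V'^2-V\omega-V^2)\tau\ge0.\qquad\square$$

### B.2 Packing

**Lemma B.2 (Packing).** For $a\in\Theta$, let $w_a=5Va$. The sets $(0,Tw_a,0)+\mathrm{Box}(T,V)$ are pairwise disjoint, and no $V$-climb leads from one of them to another.

*Proof.* Points in different sets have positions at least $5VT-2VT=3VT$ apart. A climb between them would gain height at least $3V^2T$. Their heights differ by at most $2V^2T$. $\square$

### B.3 Inner Product

**Lemma B.3 (Inner product).** Let $b=\lambda\beta$ for positive integers $\lambda,\beta$. Suppose Alice holds $y\in\{0,1\}^b$ and Bob holds $y'\in\{0,1\}^b$. There is a $(4\lambda,2^{\beta+1})$-network with $4\lambda$ steps that is open if $\mathrm{IP}_b(y,y')=1$ and sealed otherwise.

*Proof.* Split each string into $\lambda$ chunks of $\beta$ bits. Each layer $\tau\in\{0,\dots,4\lambda\}$ has a node for every state $(\chi,v)\in\{0,1\}\times\{0,1\}^\beta$. The $\ell$-th chunks $y_\ell,y'_\ell$ are processed in four steps:

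1. arcs $(\chi,0)\to(\chi,y_\ell)$;
2. identity arcs on all states;
3. arcs $(\chi,v)\to(\chi\oplus\mathrm{IP}_\beta(v,y'_\ell),0)$;
4. identity arcs on all states.

Alice owns the layers $\tau\equiv0,1\pmod4$, and Bob owns the others. The source is state $(0,0)$ of the first layer, and the sink is state $(1,0)$ of the last. A path joins them exactly when $\mathrm{IP}_b(y,y')=1$.

Number the states of each layer from $0$ to $2^{\beta+1}-1$, giving the source and sink number $0$. Place state number $f$ of layer $\tau$ at $(\tau,(f,0,\dots,0),0)$. Every arc is then $2^{\beta+1}$-slow. All heights are zero, so the only climb between nodes is the zero vector. Hence the network is sealed whenever it is not open. $\square$

### B.4 Overlay

**Lemma B.4 (Overlay).** Let $V'=30mqV$. Suppose that:

- $\mathcal L_\theta$, for $\theta\in\Theta$, are $(T,V)$-networks on a common frame with $k_L$ steps;
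- $\mathcal M_{\theta,a}$, for $\theta,a\in\Theta$, are $(T,V)$-networks on a common frame with $k_M$ steps.

Then there is a $(7T,V')$-network with $k_M+2k_L+4$ steps and the following properties.

- **Part 1.** It is open if $\mathcal L_\theta$ and $\mathcal M_{\theta,a}$ are open for some $\theta,a$.
- **Part 2.** It is sealed if, for some $\theta^*$, all $\mathcal L_\theta$ with $\theta\ne\theta^*$ and all $\mathcal M_{\theta^*,a}$ are sealed.

There is also a version without selectors.

- **Part 3.** Given $(T,V)$-networks $\mathcal M_a$, for $a\in\Theta$, on a common frame with $k_M$ steps, there is a $(7T,V')$-network with $k_M+2$ steps that is open if some $\mathcal M_a$ is open and sealed if all are sealed.

In both versions, the new frame depends only on the given frames.

*Proof.* Put $w_\theta=5V\theta$ and $W=5mqV$. Then $\|w_\theta\|\le W$, $V\le W/5$ and $V'=6W$.

**Construction.** Take the nodes $s=(0,0,0)$ and $t=(7T,0,0)$, together with these copies:

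- *entry copy* $\theta$: $\ (T,Tw_\theta,0)+\mathcal L_\theta$;
- *middle copy* $(\theta,a)$: $\ (3T,0,0)+B_{w_\theta}\big((0,Tw_a,0)+\mathcal M_{\theta,a}\big)$;
- *exit copy* $\theta$: $\ (5T,Tw_\theta,0)+\mathcal L_\theta$.

Nodes with equal coordinates are identified. For all $\theta,a$, add four fixed *connector* arcs:

1. from $s$ to the source of entry copy $\theta$;
2. from the sink of entry copy $\theta$ to the source of middle copy $(\theta,a)$;
3. from the sink of middle copy $(\theta,a)$ to the source of exit copy $\theta$;
4. from the sink of exit copy $\theta$ to $t$.

The nodes lie in five time zones: $\{0\}$, $[T,2T]$, $[3T,4T]$, $[5T,6T]$ and $\{7T\}$. Within a zone, all copies have the same layer times and owners, and we keep those owners. Alice owns the two end layers. This gives the step count and the ownership condition. Part 1 follows by concatenating paths.

**Size and speed.** A node of a middle copy satisfies
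$$\|x\|\le(V+2W)T\le3WT,\qquad |h|\le\big(V^2+2W(V+W)+W^2\big)T\le4W^2T.\tag{1}$$
The other nodes satisfy the same bounds, so all nodes lie in $\mathrm{Box}(7T,V')$. Arcs inside copies are $V'$-slow by Part 2 of Lemma B.1. A connector takes time $T$. By (1), it changes position by at most $6WT$ and height by at most $8W^2T$, so it too is $V'$-slow.

**Proof of Part 2.** Suppose there is a relaxed walk from $s$ to $t$, made of arcs and $V'$-climbs. A $V'$-climb between different zones would gain height at least $36W^2T$, which (1) forbids. Time never decreases along the walk. It therefore visits the five zones in order and changes zone only by connectors.

In the entry zone, the walk starts at the source of an entry copy and ends at the sink of an entry copy. Every $V'$-climb is a $V$-climb, so by Lemma B.2 the walk stays within one copy. That copy is not sealed, and so its index is $\theta^*$. The same holds in the exit zone. Consequently, the middle part of the walk runs from the source of a middle copy $(\theta^*,a)$ to the sink of a middle copy $(\theta^*,a')$.

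Apply the map $u\mapsto B_{-w_{\theta^*}}\big(u-(3T,0,0)\big)$ to this middle part. The middle copies with first index $\theta^*$ become the packed networks
$$(0,Tw_{a''},0)+\mathcal M_{\theta^*,a''},\qquad a''\in\Theta.$$
The steps of the walk are transformed as follows.

- An arc of a copy with first index $\theta^*$ becomes an arc of a packed network.
- An arc of a copy with first index $\theta\ne\theta^*$ acquires displacement $B_{w_\theta-w_{\theta^*}}u$ for a $V$-slow vector $u$. Since $\|w_\theta-w_{\theta^*}\|\ge5V$, this is a $V$-climb by Part 3 of Lemma B.1.
- A $V'$-climb becomes a $V$-climb by Part 4 of Lemma B.1.

Merge each maximal run of steps of the last two kinds into a single $V$-climb. Each endpoint of such a run is an end of the middle part or an endpoint of a packed arc. It is therefore a node of a packed network. By Lemma B.2, the merged walk stays in one packed network. Thus $a=a'$, and we have a relaxed walk from the source to the sink of $\mathcal M_{\theta^*,a}$. This contradicts the assumption that it is sealed.

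**Proof of Part 3.** Use the copies $(3T,Tw_a,0)+\mathcal M_a$. Add connectors from $s$ to their sources and from their sinks to $t$. The bounds in (1) still hold, so all arcs are $V'$-slow and no $V'$-climb changes zone. By Lemma B.2, a relaxed $s$–$t$ walk crosses a single copy from its source to its sink. Both claims follow. $\square$

### B.5 Recursion

**Lemma B.5 (Recursion).** Suppose that:

- strings of type $(j,i)$ have length $N$, and $b=\lambda\beta$;
- the players hold $y,y'\in(\{0,1\}^b)^N$, and $z=\mathrm{IP}_b^N(y,y')$.

Then there is a network that is open if $z$ is YES and sealed if $z$ is NO. It has at most
$$(24\lambda2^\beta)^{m+2}(210mq)^{(m+2)j}$$
nodes, and its number of steps $k(j,i)$ satisfies
$$k(j,i)+2\le(4\lambda+2+2j)\sum_{u=0}^{i}\binom ju2^u.$$

*Proof.* Follow Definition 5.1, using Lemma B.3 for $j=0$ and Lemma B.4 for $j\ge1$. By induction, this gives a $(T_j,V_j)$-network that is open on YES strings and sealed on NO strings, where
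$$T_j=4\lambda\,7^j,\qquad V_j=2^{\beta+1}(30mq)^j.$$
These values do not depend on $i$, as Lemma B.4 requires.

The set $\mathrm{Box}(T,V)$ has at most $(T+1)(2VT+1)^m(2V^2T+1)\le(3VT)^{m+2}$ points. This gives the node count.

For the steps, put $\bar k=k+2$. We have $\bar k(0,i)=4\lambda+2$ and $\bar k(j,0)=4\lambda+2+2j$. For $j,i\ge1$,
$$\bar k(j,i)=\bar k(j-1,i)+2\bar k(j-1,i-1).$$
The bound follows by induction and Pascal's identity. $\square$

## C Missing Proofs in Simulation

### C.1 Breadth-First Search

**Lemma C.1 (Formal version of Lemma 6.1).** There is a looped Transformer with two layers, one head per layer, $d=5$ and $p=O(\log K)$ that marks, after $k$ loops, exactly the vertices within distance $k$ of $s$.

*Proof.* Token $u$ stores $1,u,u^2$ and its entries in two columns $X_{\rm v},X_{\rm e}$. Initially $X_{\rm v}$ is the indicator of $s$ and $X_{\rm e}=0$. The query $(u,1)$ and the key $(2v,-v^2)$ give the score $u^2-(u-v)^2$, so the hardmax matrix is the identity.

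On any column, a residual MLP can compute $z-\mathrm{ReLU}(z-1)=\min\{z,1\}$. The two layers can therefore perform the entrywise updates
$$X_{\rm e}\gets\min\{1,\ X_{\rm e}+\widetilde A^\top X_{\rm v}\},\qquad X_{\rm v}\gets\min\{1,\ X_{\rm v}+\widetilde AX_{\rm e}\}.$$
Together they make one step of BFS. All stored entries are integers between $0$ and $K^2$. $\square$

### C.2 From Layers to Rounds

**Lemma C.2 (Formal version of Lemma 6.2).** Suppose that:

- a broadcast model with $K$ tokens, bandwidth $S$ and depth $\Lambda$ solves the $k$-hop problem;
- a frame has $2k$ steps and at most $n=\lfloor(K-1)/4\rfloor$ nodes.

Then layered reachability on this frame has a protocol with $2\Lambda$ rounds and at most $\Lambda KS$ bits.

*Proof.* Give the nodes of even layers distinct numbers, using $[n]$ for Alice's nodes and $\{n+1,\dots,2n\}$ for Bob's. Separately, number the nodes of odd layers in the same way.

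Form a hypergraph with vertex set $[K-1]$ and $2n$ hyperedges. Hyperedge $u$ contains the vertex $2n+u$, which belongs to no other hyperedge. If $u$ is the number of an odd-layer node, the hyperedge also contains the numbers of that node's in-neighbors and out-neighbors.

A hyperedge advances the layer index by at most two. It advances by exactly two only along two consecutive arcs. Hence $\mathrm{dist}(s,t)\le k$ if and only if the instance has a directed $s$–$t$ path.

Alice knows row $u$ and column $u$ of $\widetilde A$ for $u\in[n]$, and Bob knows them for $n<u\le2n$. All other rows and columns are fixed, and we assign those tokens to Alice. In each layer, each player sends the new states of his or her tokens. The public coins supply the random string. $\square$

### C.3 From Rounds to Queries

We define a distribution $\mu_{j,i}$ on pairs $(z,\nu)$. Here $z$ is a string of type $(j,i)$, and $\nu$ is a position called its *needle*.

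- If $j=0$, then $z=0$ and $\nu$ is its only position.
- If $j\ge1$ and $i=0$, sample the blocks and their needles independently from $\mu_{j-1,0}$. Choose $a^*\in\Theta$ uniformly, and let $\nu$ be the needle of $M_{a^*}$.
- If $j,i\ge1$, sample the selectors from $\mu_{j-1,i-1}$ and the payloads from $\mu_{j-1,i}$, all independently. Call the resulting string $z^0$. Choose $\theta^*,a^*\in\Theta$ uniformly and independently. Let $\kappa$ be the needle of $L_{\theta^*}$, and put $z=z^0+e_\kappa$. Let $\nu$ be the needle of $M_{\theta^*,a^*}$.

By induction, $z$ is NO, $z_\nu=0$, and $z+e_\nu$ is YES.

The induction below requires queries in different rounds to have different prices. Let $g=\log D$. For positive prices $\pi=(\pi_1,\dots,\pi_r)$, define
$$\Phi(\pi)=\sum_{\ell=1}^r\pi_\ell^{-1/g},\qquad \rho(j,i)=\sum_{u=0}^i\binom ju2^{-u}.$$

**Lemma C.3 (Finding the needle).** Suppose that:

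- $(z,\nu)\sim\mu_{j,i}$, and a randomized $r$-round algorithm reads $z$ in batches $Q_1,\dots,Q_r$;
- $C=\sum_\ell\pi_\ell\,\mathbb E|Q_\ell|$ is its expected cost under positive prices $\pi$.

Then
$$\Pr[\nu\text{ is queried}]\le\Big(\frac6D\Big)^j\Big(\frac{\Phi(\pi)}{\rho(j,i)}\Big)^gC.$$

*Proof.* The claim is trivial for $r=0$. Both sides are averages over the algorithm's coins, so we may assume that it is deterministic. We use induction on $j$, for all $i,r,\pi$ at once. Write $\Phi=\Phi(\pi)$ and $\rho=\rho(j,i)$.

For $j=0$, we have $\rho=1$, and the probability is at most $C/\min_\ell\pi_\ell\le\Phi^gC$. For $j\ge1$, put
$$\Gamma=(6/D)^{j-1}(\Phi/\rho)^g.$$
We must bound the probability by $6\Gamma C/D$.

If $i=0$, then $\rho=\rho(j-1,0)=1$. For each $a$, treat the blocks other than $M_a$ as internal coins and apply the induction hypothesis to $M_a$. The costs of the blocks sum to $C$, and $a^*$ is independent of the blocks and their needles. The probability is therefore at most $\Gamma C/D$. From now on let $i\ge1$.

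**Step 1: Splitting the rounds.** Put $\rho_L=\rho(j-1,i-1)$ and $\rho_M=\rho(j-1,i)$. Then $\rho_L\le\rho_M$ and $\rho=\rho_M+\rho_L/2$. Let $\ell^*$ be the least index with
$$\sum_{\ell\le\ell^*}\pi_\ell^{-1/g}\ge\frac{\rho_L}{\rho}\,\Phi.$$
Let $\pi^L=(\pi_1,\dots,\pi_{\ell^*-1})$. Let $\pi^M$ be $\pi$ with its first $\ell^*$ entries multiplied by $D$. Minimality of $\ell^*$ gives $\Phi(\pi^L)\le\rho_L\Phi/\rho$. Since $D^{-1/g}=1/2$, we also have $\Phi(\pi^M)\le\Phi-\rho_L\Phi/(2\rho)=\rho_M\Phi/\rho$. Thus
$$\frac{\Phi(\pi^L)}{\rho_L}\le\frac\Phi\rho,\qquad \frac{\Phi(\pi^M)}{\rho_M}\le\frac\Phi\rho.\tag{2}$$

**Step 2: The blank run.** Call the run on $z$ *real* and the run on $z^0$ *blank*. Let $Q^0_\ell$ be the batches of the blank run. Let $E_\ell$ be the event that $\kappa\in Q_1^0\cup\dots\cup Q_\ell^0$. Outside $E_{\ell-1}$, the two runs agree for $\ell-1$ rounds, and so $Q_\ell=Q^0_\ell$.

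Let $p_\ell$ be the conditional probability of $E_\ell$ given the answers in the first $\ell$ rounds of the blank run. Thus $p_0=0$. Call a round $\ell\le\ell^*$ *live* if $p_u\le1/2$ for all $u<\ell$, and let $J_\ell$ be the indicator that it is live.

Both $J_\ell$ and $Q^0_\ell$ are fixed functions of the answers in the first $\ell-1$ blank rounds. Conditioning on those answers gives
$$\mathbb E\big[J_\ell|Q_\ell^0|\big]\le2\,\mathbb E\big[J_\ell\,\mathbf 1_{\neg E_{\ell-1}}|Q^0_\ell|\big]\le2\,\mathbb E|Q_\ell|.\tag{3}$$

**Step 3: The selectors.** Let $F$ be the event that $\kappa\in Q^0_\ell$ for some live round $\ell<\ell^*$.

Fix $\theta$, and treat all blocks of $z^0$ other than $L_\theta$ as internal coins. The live blank rounds before $\ell^*$, restricted to $L_\theta$, form an $(\ell^*-1)$-round algorithm on that block. Apply the induction hypothesis with prices $\pi^L$, and average over $\theta$. Since $\theta^*$ is independent of the blocks of $z^0$ and their needles, (2) and (3) give
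$$\Pr[F]\le\frac\Gamma D\sum_{\ell<\ell^*}\pi_\ell\,\mathbb E\big[J_\ell|Q^0_\ell|\big]\le\frac{2\Gamma C}D.$$

Let $\mathrm{Bad}$ be the event that $E_{\ell^*-1}$ occurs or round $\ell^*$ is not live. For $1\le u<\ell^*$, let $Z_u$ be the event that $u$ is the first index with $p_u>1/2$.

On $Z_u$, rounds $1,\dots,u$ are live, so $E_u$ implies $F$. The event $Z_u$ is determined by the first $u$ blank rounds. Therefore $\Pr[F\cap Z_u]\ge\Pr[Z_u]/2$. If no $Z_u$ occurs, all rounds up to $\ell^*$ are live, and $\mathrm{Bad}$ coincides with $F$. Summing over these disjoint cases,
$$\Pr[\mathrm{Bad}]\le2\Pr[F]\le\frac{4\Gamma C}D.\tag{4}$$

**Step 4: The payload.** Define an algorithm $\mathcal B$ for a single block drawn from $\mu_{j-1,i}$. It samples $\theta^*,a^*$ and all other blocks with their needles, and it places its own input at $M_{\theta^*,a^*}$. It then simulates the real run, making only the queries that fall in this block.

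Before each round $\ell\le\ell^*$, it stops if $E_{\ell-1}$ has occurred or the round is not live. It can test this, because it knows $\kappa$ and the two runs agree until $\kappa$ is queried. Outside $\mathrm{Bad}$, it never stops early.

In a round $\ell\le\ell^*$, it makes at most $J_\ell\,|Q^0_\ell\cap M_{\theta^*,a^*}|$ queries. The pair $(\theta^*,a^*)$ is independent of $z^0$. By (3), the expectation is at most $2\,\mathbb E|Q_\ell|/D^2$.

In a round $\ell>\ell^*$, it makes at most $|Q_\ell\cap M_{\theta^*,a^*}|$ queries. The index $a^*$ is independent of $(z,\theta^*)$, so the expectation is at most $\mathbb E|Q_\ell|/D$.

The expected cost of $\mathcal B$ under $\pi^M$ is therefore at most $2C/D$. By induction and (2), it queries its needle with probability at most $2\Gamma C/D$. Adding (4) gives $6\Gamma C/D$, as required. $\square$

**Lemma C.4 (Formal version of Lemma 6.3).** Suppose that:

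- $j=Ri$ for integers $R\ge4$ and $i\ge1$;
- an algorithm with $r\le(R/4)^i$ rounds and at most $Q$ queries solves the selection problem of type $(j,i)$ with error at most $2/5$.

Then $Q\ge6^{-j}D^{j+i}/5$.

*Proof.* With the same coins, the runs on $z$ and $z+e_\nu$ agree unless $\nu$ is queried. Their acceptance probabilities differ by at least $1/5$. So $\nu$ is queried with probability at least $1/5$.

Apply Lemma C.3 with all prices equal to $1$, so that $\Phi=r$ and $C\le Q$. We have
$$\rho(j,i)\ge\binom{Ri}{i}2^{-i}\ge(R/2)^i\ge2^ir.$$
Hence $1/5\le(6/D)^j\,2^{-ig}\,Q=6^jD^{-j-i}Q$. $\square$

## D Missing Proofs in Main Results

We prove the round bound first and derive the other two theorems from it.

### D.1 Rounds

**Theorem D.1 (Rounds, formal version of Theorem 4.2).** For every $\delta\in(0,1)$ there are $c\in(0,1)$ and $n_0$ with the following property. Let $n\ge n_0$, $k\le n^c$ and $1\le r\le ck^{1-\delta}$. Then there is a frame with $k$ steps and at most $n$ nodes on which every $r$-round protocol for layered reachability uses more than $n^{1+c}$ bits.

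*Proof.* **Parameters.** With $c_0$ from Lemma A.1, define the constants
$$R=\lceil44^{1/\delta}\rceil,\quad m=6R,\quad\lambda=\lceil6c_0(m+2)(m+3)\rceil,\quad k_1=4\lambda+2R+2.$$
The choice of $R$ gives $(11R)^{1-\delta}\le R/4$.

We require $c\le1/(11Rk_1)$, which also implies $c\le1/(m+3)$. Since $r\ge1$, we have $k\ge11Rk_1$. Let $i\ge1$ be the largest integer with $k_1(11R)^i\le k$, and put $j=Ri$. Then
$$r\le\Big(\frac k{11Rk_1}\Big)^{1-\delta}\le(11R)^{i(1-\delta)}\le(R/4)^i.\tag{5}$$

Let $\xi=n^{1/(m+3)}$. We have $j\le R\log k\le Rc\log n$. Taking $c$ small enough in terms of $\delta$ therefore ensures
$$(210m)^{(m+6)j}\le\xi^{1/4}.\tag{6}$$
Finally, set
$$q=\lfloor\xi^{1/j}\rfloor,\qquad\beta=\Big\lceil\frac{\log\xi}{2(m+2)}\Big\rceil,\qquad b=\lambda\beta.$$
By (6), $q\ge\xi^{1/j}/2\ge2$.

**The frame.** Take the network of Lemma B.5. By (6), its number of nodes is at most
$$(48\lambda)^{m+2}\,\xi^{1/2}\,\xi^{1/4}\,\xi^{m+2},$$
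which is at most $\xi^{m+3}/2=n/2$ for large $n$.

Since $\sum_{u\le i}\binom ju\le(ej/i)^i$ and $i\le2^i$, its number of steps is at most
$$k_1\,i\,(2eR)^i\le k_1(11R)^i\le k.$$
Extend it to exactly $k$ steps by a fixed path after the sink, with the new layers owned by Alice. For large $n$, the resulting frame has at most $n$ nodes.

**The contradiction.** Suppose an $r$-round protocol on this frame uses at most $n^{1+c}\le\xi^{m+4}$ bits. By Lemma B.5, it computes the selection problem of type $(j,i)$ composed with $\mathrm{IP}_b^N$.

Since $mi=6j$, we have $D^{j+i}=q^{(m+6)j}$. By (6),
$$6^{-j}D^{j+i}\ge\frac{\xi^{m+6}}{(6\cdot2^{m+6})^j}\ge\xi^{m+5}.\tag{7}$$

Because $i\ge1$, the string length satisfies $D^{2j}\le N\le(D+D^2)^j\le D^{3j}\le n^3$. Hence $b\ge3c_0\log n\ge c_0\log N$. By (7), $N\ge\xi^{m+5}$, so the protocol uses at most $2bN$ bits.

Lemma A.1 now gives an $r$-round algorithm with $O(\xi^{m+4})$ queries and, for large $n$, error at most $2/5$. By (5), (7) and Lemma C.4, it needs at least $\xi^{m+5}/5$ queries. This is a contradiction for large $n$. $\square$

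### D.2 Loops

**Theorem D.2 (Loops, formal version of Theorem 4.1).** For every $\delta\in(0,1)$ there is $c>0$ such that the following hold for all large $K$ and all $1\le k\le K^c$.

- **Part 1.** Every broadcast model of bandwidth at most $K^c$ for the $k$-hop problem has depth at least $ck^{1-\delta}$. In particular, a looped Transformer with $L$ layers per block and $dp\le K^c$ needs at least $ck^{1-\delta}/L$ loops.
- **Part 2.** A looped Transformer with $L=2$, $d=5$ and $p=O(\log K)$ solves the problem in $k$ loops.

*Proof.* Part 2 is Lemma C.1.

For Part 1, let $c'$ be the constant of Theorem D.1. Put $c=c'/4$ and $n=\lfloor(K-1)/4\rfloor$. The depth $\Lambda$ is at least $1$, because the answer depends on the hypergraph.

Suppose $\Lambda<ck^{1-\delta}$. By Lemma C.2, every frame with $2k$ steps and at most $n$ nodes has a protocol with $2\Lambda\le c'(2k)^{1-\delta}$ rounds and at most $K^{1+2c}$ bits. For large $K$, we have $2k\le n^{c'}$ and $K^{1+2c}\le n^{1+c'}$. This contradicts Theorem D.1. The statement for looped Transformers follows from Remark 3.4. $\square$

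### D.3 Passes

**Theorem D.3 (Passes, formal version of Theorem 4.3).** For every $\delta\in(0,1)$ there is $c>0$ such that the following hold for all large $n$. Consider randomized algorithms with at most $n^{1+c}$ bits of memory that read the edges of an undirected, unweighted $n$-vertex graph in an arbitrary fixed order.

- **Part 1.** For $1\le k\le n^c$, deciding whether $\mathrm{dist}(s,t)\le k$ takes at least $ck^{1-\delta}$ passes.
- **Part 2.** For $n^{-c}\le\varepsilon\le1$, computing a value between $\mathrm{dist}(s,t)$ and $(1+\varepsilon)\,\mathrm{dist}(s,t)$ takes at least $c\,\varepsilon^{-1+\delta}$ passes.

*Proof.* Let $c'$ be the constant of Theorem D.1, and put $c=c'/4$. Take a layered instance with $k\le n^c$ steps, forget the directions of its arcs, and add isolated vertices to reach $n$.

Every edge changes the layer index by exactly one. So $\mathrm{dist}(s,t)=k$ if there is a directed path, and $\mathrm{dist}(s,t)\ge k+2$ otherwise.

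Suppose an algorithm separates these two cases in $P$ passes, where $1\le P<2ck^{1-\delta}$. In each pass, Alice supplies the arcs leaving her layers, and then Bob supplies the rest. They hand over the memory at each switch, and Bob announces the answer at the end. This protocol has $2P\le c'k^{1-\delta}$ rounds and at most $2Pn^{1+c}\le n^{1+c'}$ bits, contradicting Theorem D.1. Hence $P\ge2ck^{1-\delta}$, which proves Part 1.

For Part 2, take $k=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$. Since $(1+\varepsilon)k\le k+1$, an approximation separates the two cases. It therefore takes at least $2ck^{1-\delta}\ge c\,\varepsilon^{-1+\delta}$ passes. $\square$

## E Impact Statement

This paper proves worst-case limits on neural architectures and streaming algorithms. The results may inform choices of depth and tokenization, but they do not predict accuracy on typical data. The work involves no experiments or data.
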